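# Per-Token Loss Controls the Regret of Posterior Sampling via Autoregressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sequence model may be slightly wrong at every position, so its total prediction error can grow with sequence length. Zhang, Cai, Namkoong and Russo bound the regret of posterior sampling via autoregressive generation (PS-AR) in terms of this total. With $K$ actions, horizon $T$ and excess log loss $d$ per token, their penalty on per-round regret is of order $\sqrt{KdT}$. We reduce it to $\sqrt{Kd\log T}$. For exchangeable models this holds for the unmodified algorithm, and follows from a sharper bound that discounts the error of the $k$-th prediction by $1/k$. We prove a matching lower bound, including the logarithm, whenever $d\ge T^{\gamma-1}$ for a fixed $\gamma\in(0,1)$. With a non-exchangeable model, PS-AR can have constant regret even when $d=O(1/T)$. A simple rule for stopping generation restores the $\sqrt{Kd\log T}$ penalty for every model, and also gives guarantees for models trained on sequences shorter than the horizon.

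## 1 Introduction

An agent that explores with a pretrained model inherits the model's mistakes. A useful guarantee should say how accurate the model must be, and that requirement should not tighten rapidly as the deployment gets longer. This paper gives such a guarantee for PS-AR, the generative implementation of Thompson sampling introduced by Zhang, Cai, Namkoong and Russo [1].

**Problem setting.** A recommender chooses among $K$ new articles for each of $T$ users. In each round, PS-AR uses a sequence model $p_\theta$ to fill in every article's unobserved outcomes, and plays the article with the best completed average. The main regret bound of [1], their Corollary 1, is

$$\Delta\big(\pi_{\rm PS\text{-}AR}(p_\theta);p^*\big)\le\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac K2\big\{\ell_T(p_\theta)-\ell_T(p^*)\big\}},\tag{1}$$

where $\ell_T$ is log loss summed over $T$ predictions. Later extensions [2, 3] also charge the loss of the whole sequence. If each prediction has excess loss $d$, then (1) is vacuous once $T\ge 2/(Kd)$.

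**Theoretical Guarantees.** For exchangeable models, we show that late prediction errors matter much less than early ones (Theorem 1). The penalty becomes $O(\sqrt{Kd\log T})$, which stays small until $T$ is exponential in $1/(Kd)$.

**Our Algorithm.** For arbitrary models, we stop generating when the running average drifts too far from its earlier values. This attains the same penalty with no assumptions beyond those of [1] (Theorem 2). Both theorems imply (1), up to a universal constant, for the algorithms they analyze.

**Lower Bounds.** The rate $\sqrt{Kd\log T}$ is tight for PS-AR, and the discount $1/k$ cannot be made asymptotically smaller (Theorem 3).

## 2 Problem formulation

**Online Decision-Making Problem.** We use the setting of [1], with $K,T\ge2$. Independently for each action $a$, nature draws observed features $Z^{(a)}\sim P_Z$ and a row of outcomes $Y^{(a)}=Y^{(a)}_{1:T}\sim p^*(\cdot\mid Z^{(a)})$. The law $p^*(\cdot\mid z)$ is exchangeable. Outcomes lie in a standard Borel space and have known rewards $R(y)\in[0,1]$. Write

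$$\bar R_n(y)=\frac1n\sum_{k\le n}R(y_k),\qquad \mu^{(a)}=\bar R_T(Y^{(a)}).$$

A policy $\pi$ plays $A_t$ and observes $Y_t$. Its per-round regret is

$$\Delta(\pi;p^*)=\mathbb E\Big[\max_a\mu^{(a)}-\frac1T\sum_{t\le T}R(Y_t)\Big].$$

As in [1, Definition 1], the $k$-th play of $a$ reveals $Y_k^{(a)}$. Indexing outcomes by users gives the same regret: given the multiset of a row, either convention reveals a uniformly random unrevealed entry. Let $\mathcal H_{t-1}$ be the history before round $t$, including the features, and let $N_t^{(a)}$ count the plays of $a$ in it.

In round $t$, PS-AR extends the $N_t^{(a)}$ observed entries of each row to length $T$ by sampling autoregressively from $p_\theta$. Call the completed row $\hat Y^{(a,t)}$. The algorithm plays an action maximizing $\bar R_T(\hat Y^{(a,t)})$.

**Pretraining Phase.** The excess loss of the $k$-th prediction is $d_k=\mathbb E[\kappa_k]$, where $(Z,Y)$ is drawn from the true law and

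$$\kappa_k=\mathrm{KL}\big(p^*(\cdot\mid Z,Y_{1:k-1})\,\|\,p_\theta(\cdot\mid Z,Y_{1:k-1})\big).$$

Set $d_k=0$ for $k>T$. The total, per-token and discounted excess losses are

$$\varepsilon_n=\sum_{k\le n}d_k,\qquad \bar d_n=\max_{k\le n}\frac{\varepsilon_k}{k},\qquad D=\sum_{k\le T}\frac{d_k}{k}.$$

Thus $\varepsilon_T=\ell_T(p_\theta)-\ell_T(p^*)$. Write $\bar d=\bar d_T$. Summation by parts gives

$$\bar d\le D\le\min\{\varepsilon_T,\ (1+\log T)\,\bar d\}.\tag{2}$$

Throughout, $C$ and $c$ denote positive universal constants.

## 3 Regret from Per-Token Loss

### 3.1 Exchangeable Sequence Models

**Theorem 1.** *If $p_\theta(\cdot\mid z)$ is exchangeable for every $z$, then*

$$\Delta\big(\pi_{\rm PS\text{-}AR}(p_\theta);p^*\big)\le \underbrace{C\sqrt{\frac{K\log K}{T}}}_{\text{Cost of exploration}}+\underbrace{C\min\Bigg\{\sqrt{K(D+\bar d\log K)},\ \ K\sum_{k\le T}d_k\min\Big(1,\sqrt{\tfrac{\log T}{k}}\Big)\Bigg\}}_{\text{Cost of discounted prediction error}}.$$

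The second expression in the minimum is at most $K\varepsilon_T$. Since regret is at most one, the theorem implies (1) up to a constant. The first expression and (2) give the following bound, which is trivial when $K>T$.

**Corollary 1.** *Under the same assumption,*

$$\Delta\big(\pi_{\rm PS\text{-}AR}(p_\theta);p^*\big)\le C\sqrt{\frac{K\log K}{T}}+C\sqrt{K\bar d\log T}.$$

**Example 1** (Misspecified mixtures). Suppose that, given $Z$, the laws $p^*$ and $p_\theta$ draw random distributions $\nu$ and $\nu'$ and then sample i.i.d. from them. If some coupling has $\mathbb E\,\mathrm{KL}(\nu\|\nu')\le d$, joint convexity gives $\bar d\le d$. For instance, rounding a prior on click rates in $[1/4,3/4]$ to a grid of mesh $h$ in that interval incurs a penalty of $O(h\sqrt{K\log T})$. This holds even when the two priors are mutually singular.

**Why Late Errors Are Cheap.** A reward gap of size $x$ is visible in the first $n\approx x^{-2}\log K$ entries of each row, and only $\varepsilon_n$ affects how those entries are imputed. After $m\ge n$ observations, an exchangeable model can move the completed average by $x$ only through an event to which it assigns prior probability at most $2e^{-2mx^2}$. Making that event likely on real data costs order $mx^2$ in log loss.

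### 3.2 Arbitrary Sequence Models

Theorem 1 fails without a condition on the model.

**Example 2** (One late error). Let $K=2$ and let $T$ be even. Take $Z$ uniform on $\{0,1\}$, with every reward equal to $Z/4$. The model is exact except when $Z=0$, where it outputs a fair bit at position $T/2+1$ and repeats that bit afterwards. Then $\bar d=D\le2/T$. With probability $1/2$ the two actions differ. In that case the worse action has completed average $1/2$ with probability $1/2$ in each of the first $T/2$ rounds. The regret is therefore at least $1/32$.

**Stopped PS-AR.** Let $L=2\log(KT)$. Call a prefix $y_{1:\ell}$ *steady* if

$$|\bar R_j(y)-\bar R_k(y)|\le2\sqrt{L/k}\qquad\text{for all }k\le j\le\ell.$$

The policy $\pi_{\rm stop}(p_\theta)$ scores each action by the average reward of the longest steady prefix of $\hat Y^{(a,t)}$, and plays a highest-scoring action. It needs no knowledge of the model's loss.

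**Theorem 2.** *For **any** sequence model $p_\theta$ and any $n_0\in\{1,\dots,T\}$,*

$$\Delta\big(\pi_{\rm stop}(p_\theta);p^*\big)\le C\sqrt{\frac{K\log K}{T}}+C\sqrt{K\bar d_{n_0}\log T}+C\,\mathbb 1\{n_0<T\}\sqrt{\frac{\log T}{n_0}}.$$

*The regret is also at most $C\sqrt{K\log K/T}+10K\varepsilon_T$. If $p_\theta=p^*$, then $\pi_{\rm stop}$ and PS-AR can be coupled to take identical actions in all rounds with probability at least $1-T^{-2}$.*

Taking $n_0=T$ gives the bound of Corollary 1 for every model. Taking $n_0$ to be the training length gives a bound that does not depend on the model's behavior on longer sequences. The coupling shows that stopping preserves the benefit of a correct prior.

### 3.3 Tightness of the Bounds

Let $V(K,T,d)$ be the supremum of the regret of PS-AR over all instances with exchangeable $p_\theta$ and $\bar d\le d$.

**Theorem 3.** *Fix $\gamma\in(0,1)$. There are $c_\gamma>0$ and $T_\gamma$ such that, for all $T\ge T_\gamma$, $K\ge2$ and $d\ge T^{\gamma-1}$,*

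$$c_\gamma\min\{1,\sqrt{Kd\log T}\}\le V(K,T,d)\le C\min\{1,\sqrt{Kd\log T}\}.$$

*Moreover, even for $K=2$, no bound of the form $O\big(\sqrt{1/T+\sum_kw_kd_k}\big)$ with fixed nonnegative weights $w_k=o(1/k)$ holds for all exchangeable models.*

For standard Thompson sampling with the correct prior, the factor $\log K$ in the exploration term can be removed [9]. It cannot be removed from Theorem 1.

**Proposition 1.** *For $T=K^2$ and $K\to\infty$, there are instances with exchangeable $p_\theta$ and $K(D+\bar d\log K)=o(K/T)$ on which PS-AR has regret at least $c\sqrt{K\log K/T}$.*

Proofs are in Appendices A and B.

## A Theoretical Results

Theorems 1 and 2 rest on Lemma 3, a tail bound for any rule that scores completed rows. Each theorem then needs a bound on how far its scores move from the early averages.

### A.1 Standard inequalities

Let $Y_{1:T}$ be exchangeable and put $W_n=\max_{n\le k\le T}|\bar R_k(Y)-\bar R_T(Y)|$. Then

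$$\mathbb P(W_n>x)\le2e^{-2nx^2}.\tag{3}$$

This is a form of the Hoeffding–Serfling inequality [13, 14]. Given the multiset of outcomes, $\bar R_k-\bar R_T$ is a reverse martingale, and its moment generating function at $k=n$ is at most $e^{\lambda^2/(8n)}$. Doob's inequality gives (3).

The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is symmetric, subadditive over products, and at most $\mathrm{KL}(P\|Q)$. For any event $E$ and $\lambda>0$,

$$P(E)\le2Q(E)+2H^2(P,Q),\tag{4}$$

$$\lambda P(E)\le\mathrm{KL}(P\|Q)+e^\lambda Q(E).\tag{5}$$

Inequality (4) follows from $\sqrt{P(E)}\le\sqrt{Q(E)}+H(P,Q)$. Inequality (5) follows from the Donsker–Varadhan formula applied to $\lambda\mathbb 1_E$.

### A.2 From regret to gaps

Let $g_t=\max_a\mu^{(a)}-\mu^{(A_t)}$ and $F(y)=T^{-1}\sum_t\mathbb P(g_t>y)$.

**Lemma 1.** *For any policy, $\Delta(\pi;p^*)\le\int_0^1F(y)\,dy+C\sqrt{K\log K/T}$.*

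*Proof.* Let $N_a$ be the total number of plays of $a$, and let $W_i^{(a)}$ be the variable in (3) for row $a$. The integral equals $T^{-1}\sum_t\mathbb E g_t$, so

$$\Delta-\int_0^1F=\frac1T\,\mathbb E\sum_{a:N_a>0}N_a\big(\mu^{(a)}-\bar R_{N_a}(Y^{(a)})\big)\le\frac1T\,\mathbb E\sum_a\sum_{i\le N_a}W_i^{(a)}.$$

Split the inner sum at $m=\lceil T/K\rceil$. Since $W_i$ is nonincreasing and $\sum_aN_a=T$, the right side is at most

$$\frac KT\sum_{i<m}\mathbb EW_i+\mathbb E\max_aW_m^{(a)}.$$

By (3), $\mathbb EW_i\le C/\sqrt i$ and $\mathbb E\max_aW^{(a)}_m\le C\sqrt{\log K/m}$. The claim follows. $\square$

### A.3 Swapping the true and completed tables

**Lemma 2.** *Fix a policy, a round $t$ and $n\le T$. Let $S$ and $\hat S$ be the first $n$ columns of the true and completed tables. For measurable sets $E$ and $E'$,*

$$\mathbb P(\hat S\in E)\le2\,\mathbb P(S\in E)+2K\varepsilon_n,$$

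$$\mathbb P\big((S,\hat S)\in E'\big)\le2\,\mathbb P\big((\hat S,S)\in E'\big)+4K\varepsilon_n.$$

*Proof.* Given $\mathcal H_{t-1}$, the two tables are independent. Call their conditional laws $P$ and $Q$. Actions depend only on observed data and independent randomness. Hence $P$ continues the observed rows independently according to $p^*$, while $Q$ does so according to $p_\theta$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(P\|Q)=\sum_a\mathbb E\sum_{N_t^{(a)}<k\le n}\kappa_k^{(a)}\le K\varepsilon_n.$$

Apply (4) conditionally, first to $(Q,P)$ and then to $(P\otimes Q,\,Q\otimes P)$, and take expectations. $\square$

### A.4 A tail bound for any scoring rule

**Lemma 3.** *Suppose $A_t$ maximizes scores $I_t^{(a)}$ computed from the completed rows. Fix $n\le T$ and let $U_t=\max_a|I_t^{(a)}-\bar R_n(\hat Y^{(a,t)})|$. For $x>0$,*

$$F(14x)\le\frac{3Kn}{T}+4K\varepsilon_n+2Ke^{-2nx^2}+3\max_t\mathbb P(U_t>3x).$$

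*Proof.* Fix $t$. Put $X_a=\bar R_n(Y^{(a)})$ and $\hat X_a=\bar R_n(\hat Y^{(a,t)})$, with maxima $M$ and $\hat M$ over $a$. Define

$$B_t=\{N_t^{(A_t)}<n\}\cup\{U_t>3x\}.$$

Outside $B_t$, the first $n$ entries of the chosen row have been observed, so $\hat X_{A_t}=X_{A_t}$. Therefore

$$\hat M\le I_t^{(A_t)}+3x\le X_{A_t}+6x\le M+6x.\tag{6}$$

In particular, $\mathbb P(\hat M>M+6x)\le\mathbb P(B_t)$. Lemma 2 turns this bound on overestimation into one on underestimation:

$$\mathbb P(M>\hat M+6x)\le2\,\mathbb P(B_t)+4K\varepsilon_n.$$

Outside this event and $B_t$, (6) gives $M-X_{A_t}\le12x$. If also $|X_a-\mu^{(a)}|\le x$ for every $a$, then $g_t\le14x$. By (3),

$$\mathbb P(g_t>14x)\le3\,\mathbb P(B_t)+4K\varepsilon_n+2Ke^{-2nx^2}.$$

Average over $t$, noting that $N_t^{(A_t)}<n$ in at most $Kn$ rounds. $\square$

### A.5 Drift of an exchangeable model

Let $D_n=\sum_kd_k/\max(n,k)$, so that $\varepsilon_n\le nD_n$ and $D_n\le D$.

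**Lemma 4.** *For PS-AR with exchangeable $p_\theta$, $n\le T$ and $nx^2\ge1$,*

$$\mathbb P(U_t>3x)\le K\big(6e^{-nx^2}+4D_n/x^2\big).$$

*Proof.* Fix $a$ and $t$, and abbreviate $Y=Y^{(a)}$, $\hat Y=\hat Y^{(a,t)}$ and $N=N_t^{(a)}$. Let $m$ range over the numbers $n,2n,4n,\ldots$ that are at most $T$, and set

$$E_m=\{y:|\bar R_T(y)-\bar R_m(y)|>x\}.$$

We first show that

$$\mathbb P(N<2m,\ \hat Y\in E_m)\le\frac{\varepsilon_{2m}+2e^{-mx^2}}{mx^2}.\tag{7}$$

Condition on $\xi$, which consists of all features, all other rows, and the algorithm's random seeds before round $t$. The row $Y$ still has law $p^*(\cdot\mid Z^{(a)})$. Whether its $k$-th play occurs before round $t$ is determined by $Y_{1:k-1}$. Thus $\tau=\min(N,2m)$ is a stopping time for this row.

Let $\tilde Y$ copy $Y$ through position $\tau$ and continue according to $p_\theta$. We may couple it so that $\tilde Y=\hat Y$ on $\{N<2m\}$. The $k$-th conditional distribution of $\tilde Y$ is that of $p^*$ when $k\le\tau$, and that of $p_\theta$ otherwise. The chain rule gives

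$$\mathrm{KL}\big(\mathrm{Law}(\tilde Y\mid\xi)\,\|\,p_\theta(\cdot\mid Z^{(a)})\big)=\mathbb E\Big[\sum_{k\le\tau}\kappa_k\,\Big|\,\xi\Big],$$

whose expectation is at most $\varepsilon_{2m}$. Since $p_\theta$ is exchangeable, (3) gives $p_\theta(E_m\mid Z^{(a)})\le2e^{-2mx^2}$. Applying (5) with $\lambda=mx^2$ and averaging over $\xi$ proves (7).

Now choose $m=n$ if $N<2n$, and otherwise choose the value with $m\le N<2m$. In both cases

$$|\bar R_m(\hat Y)-\bar R_n(\hat Y)|\le2W_n^{(a)}.$$

In the first case the left side is zero, and in the second both averages use only observed entries. So $|\bar R_T(\hat Y)-\bar R_n(\hat Y)|>3x$ forces either $W_n^{(a)}>x$ or one of the events in (7). Its probability is at most

$$2e^{-2nx^2}+\sum_m\frac{2e^{-mx^2}}{mx^2}+\frac1{x^2}\sum_m\frac{\varepsilon_{2m}}m.$$

The first two terms total at most $6e^{-nx^2}$. For the third, summing a geometric series gives

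$$\sum_m\frac{\varepsilon_{2m}}m=\sum_kd_k\sum_{m\ge\max(n,k/2)}\frac1m\le4D_n.$$

A union bound over $a$ completes the proof. $\square$

### A.6 Proof of Theorem 1

*Proof.* We may assume $K\le T$, since otherwise the bound is trivial. Then $L\le4\log T$.

Fix $\delta$ with $\delta^2\ge K\log K/T$. For $x\in[\delta,1]$, set

$$u=x/\delta,\qquad n=\big\lceil x^{-2}\log(eKu^2)\big\rceil,\qquad\varphi(u)=\frac{1+\log u}{u^2}.$$

Since $eKu^2\le eT/\log K\le(KT)^2$, we have

$$nx^2\ge1,\qquad Ke^{-nx^2}\le\varphi(u),\qquad n\le\frac{C\log K}{\delta^2}\varphi(u),\qquad n\le\Big\lceil\frac L{x^2}\Big\rceil\le\frac{2L}{x^2}.\tag{8}$$

Also,

$$\int_0^1F\le14\delta+14\int_\delta^{1/14}F(14x)\,dx,\tag{9}$$

where the last integral is read as zero if $\delta>1/14$. Because $\int_1^\infty\varphi=2$, any term of size $C\varphi(u)$ in a bound on $F(14x)$ contributes at most $C\delta$ to (9).

Lemmas 3 and 4 give

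$$F(14x)\le\frac{3Kn}T+20Ke^{-nx^2}+4K\varepsilon_n+\frac{12KD_n}{x^2}.\tag{10}$$

This also holds when $n>T$, since its first term then exceeds one. By (8), the first two terms are at most $C\varphi(u)$. We bound the last two terms in two ways.

- Take $\delta^2=K\log K\,(1/T+\bar d)+KD$. Then $K\varepsilon_n\le Kn\bar d\le C\varphi(u)$ and $KD_n/x^2\le u^{-2}$. Hence $\int_0^1F\le C\delta$.
- Take $\delta^2=K\log K/T$. By (8), the last two terms total at most
$$16KnD_n\le16K\sum_kd_k\min\Big(1,\frac{2L}{kx^2}\Big).$$
Integrate using $\int_0^1\min(1,b/x^2)\,dx\le2\min(1,\sqrt b)$.

With Lemma 1, these give the two expressions in the minimum. $\square$

### A.7 Proof of Theorem 2

*Proof.* A row is steady if $|\bar R_k-\bar R_T|\le\sqrt{L/k}$ for every $k$. By (3), all true rows are steady except with probability

$$\beta=2KTe^{-2L}=2(KT)^{-3}.$$

When $p_\theta=p^*$, each table completed by PS-AR has the law of the true table. Using the same seeds and tie-breaking, the two policies agree until a completed row is unsteady. This happens with probability at most $T\beta\le T^{-2}$.

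For the regret bounds, assume $K\le T$ and keep the notation of Appendix A.6. Put $n'=\min(T,\lceil L/x^2\rceil)$. Suppose $n\le T$, so that $n\le n'$ by (8).

Let $E$ be the set of tables in which some row has an unsteady prefix of length $n'$, or has $|\bar R_{n'}-\bar R_n|>x$. This set depends only on the first $n'$ columns. Applying (3) to those columns, the true table lies in $E$ with probability at most $\beta+2Ke^{-2nx^2}$.

If the completed table lies outside $E$, each score is within $2x$ of its row's $\bar R_{n'}$. This follows from steadiness when $n'<T$, and the two are equal when $n'=T$. In either case $U_t\le3x$. Lemma 2 at length $n'$ therefore gives

$$\mathbb P(U_t>3x)\le2\beta+4Ke^{-2nx^2}+2K\varepsilon_{n'}.$$

By Lemma 3 and (8),

$$F(14x)\le\frac{3Kn}T+14Ke^{-2nx^2}+10K\varepsilon_{n'}+6\beta\le C\varphi(u)+10K\varepsilon_{n'}+6\beta.$$

As before, this also holds when $n>T$.

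For the first bound, choose

$$\delta^2=\frac{K\log K}T+KL\bar d_{n_0}+\mathbb 1\{n_0<T\}\frac L{n_0}.$$

Then $x\ge\delta$ implies $n'\le n_0$, so $K\varepsilon_{n'}\le2KL\bar d_{n_0}/x^2\le2u^{-2}$. For the second bound, choose $\delta^2=K\log K/T$ and use $\varepsilon_{n'}\le\varepsilon_T$. In both cases, (9) and Lemma 1 finish the proof. $\square$

## B Lower Bounds

Both constructions use finite mixtures of i.i.d. laws. For such a model, completing a row amounts to drawing a component from its posterior and sampling i.i.d. from that component. If $\lambda_a$ is the mean reward of the true component of action $a$, Jensen's inequality gives

$$\Delta\ge\frac1T\sum_t\mathbb E\big[\max_a\lambda_a-\lambda_{A_t}\big].\tag{11}$$

### B.1 Proof of Theorem 3

A rare observation will convince the model that the best action is poor. With more data the model would recover, but PS-AR stops collecting it. There are order $\log T$ time scales on which this can happen.

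*Proof.* The upper bound follows from Corollary 1 when $K\le T$, and is trivial otherwise.

**Construction.** Let $\mathcal M$ be the set of powers of two in $[T^{1-\gamma/2},T/6]$, and let $J=|\mathcal M|$. For large $T$, we have $c\gamma\log T\le J\le\log_2T$. Set

$$h^2=\min\{1/16,\ JKd/102\}.$$

For large $T$, it follows that $h^2\ge T^{\gamma-1}$ and that $mh^2\ge T^{\gamma/2}$ for every $m\in\mathcal M$.

The feature $Z$ flags an action with probability $1/K$. Unflagged actions always pay $1/2$ and are modeled exactly. An outcome of a flagged action consists of a reward bit and an independent marker:

- Under $\nu_m^\pm$, the bit is Bernoulli$(1/2\pm h)$. The marker is $m$ with probability $1/m$ and is absent otherwise.
- Under $\nu_0^+$, the bit is Bernoulli$(1/2+h)$ and the marker is always absent.

The true law chooses $m$ uniformly from $\mathcal M$ and samples from $\nu_m^+$. For each $m$, the model gives weight $T^{-2}$ to $\nu_m^-$ and weight $T^{-2}e^{-33mh^2}$ to $\nu_m^+$. It gives the remaining weight $\omega\ge1-2J/T^2$ to $\nu_0^+$. We will use $\log\frac{1+2h}{1-2h}\le8h$.

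**Loss.** Let $q_n$ be the model's law for the first $n$ outcomes of a flagged action, and let $G_m=\mathrm{KL}((\nu_m^+)^{\otimes n}\|q_n)$.

If $m\le n$, bounding $q_n$ below by its $\nu_m^+$ component gives

$$G_m\le2\log T+33mh^2\le34mh^2.$$

If $m>n$, use the $\nu_0^+$ component on sequences without a marker and the $\nu_m^-$ component on the rest. A marker appears with probability at most $n/m$, independently of the bits. The divergence between the two bit distributions is at most $16h^2$. Hence

$$G_m\le\log(1/\omega)+\frac nm\big(2\log T+16nh^2\big).$$

Summing geometric series, for large $T$,

$$\sum_{m\in\mathcal M}G_m\le68nh^2+\frac{4J^2}{T^2}+\frac{4n\log T}{T^{1-\gamma/2}}+32nh^2\le102nh^2.$$

By convexity, $\varepsilon_n\le(KJ)^{-1}\sum_mG_m\le nd$ for every $n\le T$. Thus $\bar d\le d$.

**Regret.** Exactly one action is flagged with probability $(1-1/K)^{K-1}\ge1/e$. Condition on this event and on that action's value of $m$. With probability at least $1-1/e-e^{-2mh^2}\ge1/2$, its first $m$ outcomes contain a marker and at most $m(1/2+2h)$ ones.

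On this event, consider any round in which the action has been played exactly $m$ times. Its posterior is supported on $\nu_m^\pm$, and the odds in favor of $\nu_m^+$ are at most

$$\exp(-33mh^2+4mh\cdot8h)=e^{-mh^2}.$$

If $\nu_m^-$ is drawn, the completed average has expectation at most $1/2-(1-3m/T)h\le1/2-h/2$. By Hoeffding's inequality, it reaches $1/2$ with probability at most $e^{-Th^2/2}$.

Every other action has completed average exactly $1/2$. The flagged action therefore receives an $(m+1)$-th play with conditional probability at most $T(e^{-mh^2}+e^{-Th^2/2})=o(1)$. Since $m\le T/6$, (11) gives $\Delta\ge h/10$ for large $T$. This proves the lower bound.

**Weights.** Given $w_k=o(1/k)$, let $w_k'=\sup_{j\ge k}w_j$, which is nonincreasing and also $o(1/k)$. Use the instance above with $K=2$ and $d=T^{-1/2}$. Summation by parts gives

$$\sum_{k\le T}w_kd_k\le d\sum_{k\le T}w'_k=o(d\log T),$$

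whereas the regret is at least $c\sqrt{d\log T}$. $\square$

### B.2 Proof of Proposition 1

*Proof.* Let $s=K^{-3/4}$ and $h^2=\log K/(1000K)$. There are no features, and an outcome is again a bit with an independent marker. Under $\nu_-,\nu_0,\nu_+$, the bit has mean $1/2-h$, $1/2$, $1/2+s$ respectively. Only $\nu_0$ emits a marker, with probability $s^2$. The true mixture weights are $(1-s,s,0)$ and the model's are $(1-s,s/2,s/2)$.

**Loss.** For any $P$ and $Q$,

$$\mathrm{KL}\big(P\,\|\,\tfrac{P+Q}2\big)\le\chi^2\big(P\,\|\,\tfrac{P+Q}2\big)\le H^2(P,Q).$$

With joint convexity, this gives $\varepsilon_n\le s\,nH^2(\nu_0,\nu_+)\le Cns^3$. By (2), $K(D+\bar d\log K)\le CK^{-5/4}\log K=o(K/T)$.

**Regret.** Call an action of type $\nu_-$ *promising* if every prefix $y$ of its row of length at most $4K$ has likelihood ratios

$$p_\theta(y)/\nu_-(y)\le4,\qquad\nu_+(y)/\nu_-(y)\ge K^{-1/8}.$$

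The first ratio is a nonnegative supermartingale starting at one, so its condition holds with probability at least $3/4$. The logarithm of the second is a random walk whose increments have size $O(h)$ and mean at least $-22h^2$. Over $4K$ steps, its drift is at least $-0.088\log K$ and its variance is $O(\log K)$. By Kolmogorov's inequality, the second condition holds with probability $1-o(1)$.

The following statements hold together with probability $1-o(1)$.

- At least $K/2$ actions are promising, by independence across rows.
- The number of $\nu_0$ actions is between $1$ and $2K^{1/4}$, and each shows a marker within its first $\lceil K^{3/2}\log K\rceil$ entries.
- Once a $\nu_0$ action has shown a marker, its completed average never exceeds $1/2+s/2$. Its posterior is then concentrated on $\nu_0$. For each fixed action, round and prefix length, a completion from $\nu_0$ consists of $T$ fair bits. A union bound applies, with failure probability $e^{-\sqrt K/2}$ for each choice.

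In any round, at most $K/4$ actions have been played more than $4K$ times. At least $K/4$ promising actions remain, and each independently draws $\nu_+$ with probability at least $K^{-7/8}/8$. So one of them does, except with probability $e^{-K^{1/8}/32}$. Its completed average has expectation at least $(1-4/K)(1/2+s)\ge1/2+3s/4$ for large $K$. It exceeds $1/2+s/2$ except with probability $e^{-\sqrt K/8}$.

A union bound over rounds shows that, with probability $1-o(1)$, no $\nu_0$ action is played after showing its marker. These actions then receive $O(K^{7/4}\log K)=o(T)$ plays. Every other play has gap $h$, so (11) gives $\Delta\ge(1-o(1))h\ge c\sqrt{K\log K/T}$. $\square$

## C Related Work

**Thompson Sampling via Generation.** The setting, the PS-AR algorithm and the reduction of regret to offline loss are due to [1], and are developed further in [2, 3]. Wen et al. [4] analyze a related algorithm using a finite block of imagined outcomes, assuming a KL bound conditional on the online history in every round. Valdettaro et al. [5] bound the cost of finite generation for well-specified models. Our use of the first $n$ columns as an intermediate target is in the spirit of these two papers, with $n$ varying with the gap. Tan et al. [6] bound regret by an accumulated sum of per-round sampler errors.

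**Misspecified Priors.** Liu and Li [8] study how regret depends on the prior mass of the true model. Simchowitz et al. [7] bound sensitivity by the total variation distance between priors. Neither quantity is informative for the mutually singular priors in Example 1.

**Proof Techniques.** The symmetry between a posterior sample and the truth underlies the analysis of Russo and Van Roy [10]. Sellke and Valiant [11] also compare the maxima of two posterior draws, for a correct prior. Hellinger changes of measure such as (4) are standard in interactive decision-making [15]. The stopping rule adapts Lepski's method [12] of accepting an estimate only while it agrees with all coarser ones.

## D Discussion

For exchangeable models, the regret of PS-AR is controlled by $D$, the excess risk of the weighted loss $-\sum_kk^{-1}\log p_\theta(Y_k\mid Z,Y_{1:k-1})$. This suggests giving early positions more weight during pretraining. The proof uses exchangeability of $p_\theta$ only through the tail bound on $E_m$ in Lemma 4, so Theorem 1 holds for any model whose samples satisfy that bound.

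**Limitations.** Our constants are not optimized and exceed those in (1). Like (1), the bounds control the harm from an imperfect model and do not quantify the gain from informative features. We keep the assumptions of independent actions and exchangeable true outcomes. The construction for Theorem 3 uses $O(\log T)$ outcome values, and we do not know whether the factor $\log T$ is necessary for binary outcomes or for the stopped algorithm.
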